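# On the Limits of Regression with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are chosen in response to earlier noisy outcomes, existing guarantees for regression require either small sequential complexity or a restriction on how the covariates are chosen. We ask which classes allow *any* estimator to recover the regression function at the observed covariates under unrestricted adaptivity. For binary-valued classes with Gaussian noise, we show that the minimax cumulative error has one of four orders, up to logarithmic factors: $1$, $\sqrt T$, $Te^{-\sqrt{2\log T}}$, or $T$. The order is determined by the Littlestone dimension and two smaller dimensions defined on pairs of hypotheses. In particular, finite VC dimension is not sufficient for consistency, and online learnability is not necessary. This classification uses the realizability notion of online learning. For semialgebraic classes and neural networks, we show that it also holds when the target is fixed in advance. Finally, we determine the minimax rate of isotonic regression under adaptive design: it is $T^{-2/5}$ per sample up to a logarithmic factor, although least squares is inconsistent.

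## 1 Introduction

A basic task in regression is to denoise a sample: given $Y_t=f^\star(X_t)+\xi_t$ for $t\le T$, estimate the values $f^\star(X_t)$. If the covariates are independent of the noise and $f^\star$ belongs to a VC class, least squares has total squared error $O(\log T)$. In bandits, active learning and control, however, $X_t$ depends on earlier responses. In-sample error remains central there. It is the quantity controlled by the confidence sets of optimistic algorithms [RV13], and the one that offline estimation oracles are assumed to keep small [FHQR24].

Least squares is known to survive adaptivity if the class has small sequential complexity [RST15], or if the covariates are smoothed [BRS24]. Sequential complexity is also necessary for uniform martingale laws [RST15] and for agnostic learning from general processes [DT22]. These converses do not cover a well-specified model with an arbitrary estimator. It has therefore remained open which classes can be denoised, and the two obvious candidates are the VC classes and the online learnable classes.

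We show that neither candidate is right. We define dimensions $\mathsf{vc}\le d_4\le d_3\le d_2$, where $d_2$ is the Littlestone dimension. Up to logarithmic factors, the minimax error of a binary-valued class is

$$
\begin{cases}
1 & d_2<\infty,\\
\sqrt T & d_3<\infty=d_2,\\
Te^{-\sqrt{2\log T}} & d_4<\infty=d_3,\\
T & d_4=\infty.
\end{cases}
$$

Least squares has linear error in all but the first case. To compare two candidates, it correlates the noise with their difference, and an adaptive design can make this correlation large. Our estimators instead submit each candidate to a small family of martingale tests, which may depend on that candidate's own values. The tests are arranged in pairs so that the responses cancel when their scores are added. Two candidates that both score well must then be close.

Our contributions are as follows.

1. In Theorem 1, we classify the minimax rates of all binary-valued classes.
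2. In Theorem 2, we show that for classes definable in an o-minimal structure, the third rate does not occur and the classification also holds for a fixed target.
3. In Theorem 3, we show that isotonic regression has minimax cumulative error $\widetilde\Theta(T^{3/5})$.
4. In Theorem 4, we show that halfspaces and linear functions on $\mathbb R^3$ cannot be denoised, even if the data come from a known algorithm with no access to the target.

## 2 Notation and Preliminaries

### 2.1 Problem Formulation

**Definition 1.** An *environment* for $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is a process $Y_t=m_t+\xi_t$, $t\le T$, adapted to a filtration $(\mathcal H_t)$, with the following properties.

- The covariate $X_t$ and the mean $m_t$ are $\mathcal H_{t-1}$-measurable.
- The noise $\xi_t\sim N(0,1)$ is independent of $\mathcal H_{t-1}$.
- Almost surely, $m=(m_t)$ lies in $\mathcal F|_X=\{(f(X_t))_{t\le T}:f\in\mathcal F\}$.

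The environment has a *fixed target* if $m_t=f^\star(X_t)$ for an $\mathcal H_0$-measurable $f^\star\in\mathcal F$.

The third property is realizability as in the mistake-bound model [Lit88]. An estimator observes $(X_t,Y_t)_{t\le T}$ and returns $\widehat m\in\mathbb R^T$. We set

$$
\mathfrak M_T(\mathcal F)=\inf_{\widehat m}\ \sup_{\text{environments}}\ \mathbb E\|\widehat m-m\|^2,
$$

where the norm is the unnormalized Euclidean norm. Restricting the supremum to fixed targets defines $\mathfrak M_T^{\rm fix}$.

Several of our lower bounds hold in a still easier problem. A *policy* chooses $X_t$ from past data and independent randomness. Let $\mathfrak M^{\rm pol}_T$ be the supremum over policies of the minimax error over $f^\star\in\mathcal F$, when the estimator knows the policy. Then

$$\mathfrak M_T^{\rm pol}\le\mathfrak M_T^{\rm fix}\le\mathfrak M_T .$$

### 2.2 Measures of Complexity for Pairs of Hypotheses

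Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. The *pattern* of a pair $(f,g)$ at $x$ is $(f(x),g(x))$, written as $00$, $01$, $10$ or $11$.

**Definition 2.** Let $S$ be a set of patterns. An *$S$-tree* of depth $n$ assigns a point $x(s_{<t})$ to every $s_{<t}\in S^{t-1}$, $t\le n$. A set $V\subseteq\mathcal F\times\mathcal F$ *shatters* the tree if every path $s\in S^n$ has a witness in $V$ whose pattern at $x(s_{<t})$ is $s_t$ for all $t$. Let $d_S(V)$ be the supremum of the depths of shattered trees, with $d_S(\emptyset)=-1$. Taking $V=\mathcal F\times\mathcal F$, define

$$
d_2=d_{\{00,11\}},\qquad d_3=\max\big(d_{\{00,01,10\}},\,d_{\{11,01,10\}}\big),\qquad d_4=d_{\{00,01,10,11\}}.
$$

Write $s_t=(u_t,v_t)$. A shattered tree is *separated* if the witnesses can be taken of the form $(f_u,g_v)$, where $f_u$ depends only on $u$ and $g_v$ only on $v$.

Thus $d_2$ is the Littlestone dimension, and $\mathsf{vc}\le d_4\le d_3\le d_2$. Let $V_{x,s}$ be the set of pairs in $V$ with pattern $s$ at $x$. For $n\ge0$,

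$$
d_S(V)\ge n+1\iff \text{some }x\text{ has }d_S(V_{x,s})\ge n\text{ for all }s\in S. \tag{1}
$$

### 2.3 Additional Prerequisites

We use the following theorem of Shelah; see [ALMM19, Theorem 3].

**Lemma 1.** If $d_2=\infty$, then for every $n$ there are $x_1,\dots,x_n\in\mathcal X$ and $f_0,\dots,f_n\in\mathcal F$ with $f_j(x_i)=\mathbf 1\{i\le j\}$.

We also use the standard maximal inequality

$$
\mathbb E\max_i Z_i\le\lambda^{-1}\log\sum_i\mathbb Ee^{\lambda Z_i},\qquad\lambda>0. \tag{2}
$$

**Notation.** Throughout, $T\ge2$ and $z=\sqrt{2\log T}$. We write $\bar\Phi$ for the standard Gaussian upper tail and $\lesssim$ for inequality up to a universal constant. The notation $\widetilde\Theta$ hides powers of $\log T$ and constants depending on the class. We assume the usual measurability of the selections below.

## 3 Main Results

Our first result determines the minimax error of every binary-valued class.

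**Theorem 1.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ contain at least two functions. Then

$$
\mathfrak M_T\lesssim\min\Big\{d_2\log T,\ \ \sqrt{d_3T\log T},\ \ d_4\,Te^{-\sqrt{2\log T}}\log^{3/2}T,\ \ T\Big\}.
$$

Conversely:

1. If $d_2=\infty$, then $\mathfrak M_T^{\rm pol}\gtrsim\sqrt T$.
2. If $d_3=\infty$, then $\mathfrak M_T\gtrsim Te^{-\sqrt{2\log T}}$.
3. If $d_4=\infty$, then $\mathfrak M_T\gtrsim T$.

The last two bounds hold for $\mathfrak M_T^{\rm fix}$ whenever the corresponding trees can be chosen separated.

In particular, the error per sample can be made to vanish if and only if $d_4<\infty$. Finite classes fall in the first regime. The other three also occur among VC classes, even with a fixed target.

**Proposition 1.**

(a) Unions of at most $k$ intervals in an ordered set have $d_3\le4k+1$. On $\mathbb R$, they have $d_2=\infty$.

(b) The stumps $x\mapsto\mathbf 1\{x_i\le\theta\}$ on $[0,1]^2$ shatter separated four-pattern trees of every depth.

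(c) There is a class with $d_4\le7$ that shatters separated $\{00,01,10\}$-trees of every depth.

Thresholds in one coordinate can therefore be denoised, but the union of two such classes cannot. For the parametric classes commonly used in learning, the behavior in (c) does not arise.

**Theorem 2.** Let $\mathcal F=\{x\mapsto\mathbf 1\{(a,x)\in D\}:a\in A_0\}$, where $A_0$, $\mathcal X$ and $D$ are definable in an o-minimal expansion of the real field. If $d_3=\infty$, then $\mathcal F$ shatters separated four-pattern trees of every depth. Consequently, both $\mathfrak M_T$ and $\mathfrak M_T^{\rm fix}$ are

$$
O(\log T)\ \text{ if }d_2<\infty,\qquad \widetilde\Theta(\sqrt T)\ \text{ if }d_3<\infty=d_2,\qquad \Theta(T)\ \text{ if }d_3=\infty .
$$

This covers all semialgebraic classes. By [Wil96], it also covers thresholded networks of fixed architecture with ReLU or sigmoid activations.

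**Remark 1.** For an arbitrary class, we do not characterize $\mathfrak M_T^{\rm fix}$ when $d_3=\infty$ but the relevant trees cannot be separated. We also make no claim about computational efficiency.

The method extends to real-valued functions. For bounded isotonic regression, the fixed-design minimax error has order $T^{1/3}$ [Zha02], while online prediction at adversarial covariates has linear regret [KKM16]. Adaptive design gives a different exponent.

**Theorem 3.** For the class of nondecreasing functions from $[0,1]$ to $[0,1]$,

$$
T^{3/5}\lesssim\mathfrak M_T^{\rm pol}\le\mathfrak M_T\lesssim T^{3/5}\log^{2/5}T .
$$

## 4 Analysis Techniques

We describe the tools here and give the remaining proofs in the appendices.

### 4.1 Proof Sketch of the Upper Bounds

**Paired tests.** We construct a data-dependent score $\Delta$ such that, for every possible data set,

$$
\|u-v\|^2\le\Delta(u)+\Delta(v)\qquad\text{for all }u,v\in\mathcal F|_X. \tag{3}
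$$

If $\widehat m$ minimizes $\Delta$ over $\mathcal F|_X$ to within $1$, then

$$
\|\widehat m-m\|^2\le2\Delta(m)+1. \tag{4}
$$

Concentration is therefore needed only at the truth.

For thresholds, any two candidates are ordered, so $\Delta(w)=|\sum_t(Y_t-w_t)|$ satisfies (3). More generally, suppose we have weights with $h_t(u_t-v_t)=(u_t-v_t)^2$. Then

$$
\|u-v\|^2=\sum_th_t(Y_t-v_t)-\sum_th_t(Y_t-u_t). \tag{5}
$$

Both sums are valid martingale tests if $h_t$ can be computed from $(X_{\le t},u_t)$ and also from $(X_{\le t},v_t)$. Neither candidate's labels need to be predictable from the covariates.

**Excluding patterns.** The next lemma supplies such weights. It applies the expert construction of [BPS09] to pairs, with the list version of Littlestone's algorithm from [MSTY23].

**Lemma 2.** Suppose $d=d_S(\mathcal F\times\mathcal F)<\infty$. There are at most $(T+1)^d$ *experts*, each a sequence of maps $e_t:\mathcal X^t\to S$, with the following property. For all $x_{1:T}$ and $f,g\in\mathcal F$, some expert has $(f(x_t),g(x_t))\ne e_t(x_{\le t})$ for every $t$.

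*Proof.* Index the experts by sets $I\subseteq[T]$ of size at most $d$. Expert $I$ starts with $V=\mathcal F\times\mathcal F$. At $x_t$ it outputs an $s\in S$ minimizing $d_S(V_{x_t,s})$, with a fixed rule for ties. If $t\in I$, it then replaces $V$ by $V_{x_t,s}$.

Given $(f,g)$, run this procedure and update exactly when the output equals the true pattern. The pair stays in $V$, and each update lowers $d_S(V)$ by (1). Hence the set $I$ of updates has size at most $d$. Finally, let expert $I$ announce any other element of $S$ at the times in $I$, leaving its updates unchanged. Its announcement then differs from the true pattern at every time. ∎

When $d_3<\infty$, two such experts certify at each time that $u_t\ge v_t$, that $u_t\le v_t$, or that $u_t=1-v_t$. Each certificate gives a weight for (5).

When only $d_4$ is finite, we may know just that $u_t$ and $v_t$ are not both one. We then use the Gaussian tail. The ones of $u$ must produce some very large responses, and $v$ cannot explain those responses. For isotonic regression, we use tests based on second moments.

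### 4.2 Proof Sketch of the Lower Bounds

We exhibit data with two different valid explanations, using the following form of Le Cam's argument.

**Lemma 3.** Let $P_1,P_2$ be the laws of $(X,Y,m)$ in two environments. Let $\Lambda$ be a measure on tuples $(X,Y,u,v)$ whose $(X,Y,u)$-marginal is at most $P_1$ and whose $(X,Y,v)$-marginal is at most $P_2$. For every possibly randomized estimator, the average of the two risks is at least $\frac14\int\|u-v\|^2\,d\Lambda$.

*Proof.* Integrate $\|\widehat m-u\|^2+\|\widehat m-v\|^2\ge\frac12\|u-v\|^2$ against $\Lambda$. ∎

Shattered trees provide such pairs of explanations directly. For bounds with a known policy, we use posterior matching [Hor63, SF11].

**Lemma 4.** Fix $p\in(0,1)$ and $a_0,a_1\in\mathbb R$. There are maps $W_t=W_t(Y_{<t})\in(0,1)$ with the following property. Let $\theta$ be uniform on $[0,1]$, let $B_t=\mathbf 1\{W_t\le\theta\}$, and let $Y_t=a_{B_t}+\xi_t$. Then $W_t\ne\theta$ almost surely, $\mathbb EB_t=p$, and the $Y_t$ are iid with law $(1-p)N(a_0,1)+pN(a_1,1)$.

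*Proof.* The posterior of $\theta$ given $Y_{<t}$ has a positive density. Choose $W_t$ so that $[W_t,1]$ has posterior mass $p$. ∎

## 5 Lower Bounds for Least Squares and for Linear Models

The intermediate rates in Theorem 1 and the rate in Theorem 3 require a new estimator. A bisection argument of the kind used in [RST15, BY20] rules out least squares.

**Proposition 2.** For every binary class with $d_2=\infty$, and for the isotonic class, there are a policy and a fixed target under which least squares has expected error at least $T/10$.

For the following two classes, changing the estimator does not help.

**Theorem 4.** Indicators of affine halfspaces in $\mathbb R^3$ have $\mathfrak M_T^{\rm pol}\ge T/14$. Linear functions on $\mathbb R^3$, with no bound on covariates or coefficients, have $\mathfrak M_T^{\rm pol}\ge T/4$.

The estimator $\widehat m=Y$ has error $T$, so knowing the model improves on the raw data by at most a constant factor. The proof runs two feedback schemes on the same responses, one for each of two subfamilies. The subfamilies induce the same data law, but random sign changes make them attribute different parts of the responses to noise.

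## 6 Related Work

**Learning from dependent data.** Rakhlin, Sridharan and Tewari [RST15] characterized uniform martingale convergence by sequential complexity. Dawid and Tewari [DT22] showed that agnostic learning from general processes is equivalent to online learning. Theorem 1 shows that no such equivalence holds for well-specified denoising. Block, Rakhlin and Shetty [BRS24] bounded the in-sample error of least squares by a nonsequential complexity when the covariates are smoothed. Our lower bounds show that, for general VC classes, some restriction on the design is necessary for every estimator.

**Adaptive linear regression.** Lai and Wei [LW82] showed that adaptivity can make least squares inconsistent. Khamaru et al. [KDLMW21] and Lattimore [Lat23] proved that logarithmic losses are unavoidable for all estimators. Chen et al. [CQRZ26] ruled out nontrivial scale-invariant bounds on the self-normalized martingale, which is the in-sample error of least squares. Theorem 4 extends that impossibility to all estimators in dimension three. Its design builds on the feedback code of [SK66].

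**Techniques.** Our dimensions are variants, for the class of pairs, of the list Littlestone dimensions of [MSTY23]. Estimation by minimizing the largest of several test statistics follows the minimum-distance tradition [Yat85]. Known noise moments have been used for isotonic regression in a different model, in which responses are not matched to covariates [RW19].

## Appendix A. Proof of Theorem 1

The upper bound $T$ is trivial. We prove the other upper bounds first.

### A.1 The Bound in Terms of $d_2$

This case is the known exponential-moment analysis of least squares; see [LRS15, BRS24]. Apply Lemma 2 with $S=\{00,11\}$ and $f=g$. It gives $N\le(T+1)^{d_2}$ predictable binary sequences that include every element of $\mathcal F|_X$.

Least squares satisfies $\|\widehat m-m\|^2\le2\langle\xi,\widehat m-m\rangle$. Hence, with $w$ ranging over these sequences,

$$
\|\widehat m-m\|^2\le\max_w\big(4\langle\xi,w-m\rangle-\|w-m\|^2\big).
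$$

Since $w-m$ is predictable, each term $Z$ in the maximum has $\mathbb Ee^{Z/8}=1$. By (2), the risk is at most $8\log N$.

### A.2 The Bound in Terms of $d_3$

Apply Lemma 2 to both three-pattern sets and form all $N\le(T+1)^{2d_3}$ pairs of experts. For each pair, define functions $h_t,h_t'$ on $\{0,1\}$ by the first applicable rule:

- If either expert outputs $01$, set $h_t=h_t'=1$.
- If either expert outputs $10$, set $h_t=h'_t=-1$.
- Otherwise the outputs are $00$ and $11$. Set $h_t(w)=2w-1$ and $h'_t(w)=1-2w$.

Let $\Delta(w)$ be the largest of the $2N$ quantities

$$
-\sum_th_t(w_t)(Y_t-w_t),\qquad \sum_th'_t(w_t)(Y_t-w_t).
$$

Given $u,v\in\mathcal F|_X$, choose experts that never output $(u_t,v_t)$. In the three cases we have, respectively, $u_t\ge v_t$, $u_t\le v_t$ and $u_t=1-v_t$. In each case $h_t(u_t)=h'_t(v_t)$ and $h_t(u_t)(u_t-v_t)=(u_t-v_t)^2$. Thus (5) gives (3).

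At $w=m$, each test is a sum of the $\xi_t$ with predictable signs. By (2), $\mathbb E\Delta(m)\le\sqrt{2T\log(2N)}$, and (4) gives the result.

### A.3 The Bound in Terms of $d_4$

Take the $N\le(T+1)^{d_4}$ experts for the full pattern set, and let $\rho=\bar\Phi(z-1)$. For an expert $e$, let $h_t$ be $1$ if $e_t=01$, be $-1$ if $e_t=10$, and be $0$ otherwise. Define

$$
\begin{aligned}
L_e(w)&=\Big|\sum_th_t(Y_t-w_t)\Big|,\\
Q_e(w)&=\sum_{t:e_t=11}w_t\big(\rho/2-\mathbf 1\{Y_t>z\}\big),\\
Q'_e(w)&=\sum_{t:e_t=00}(1-w_t)\big(\rho/2-\mathbf 1\{1-Y_t>z\}\big),\\
K(w)&=\#\{t:|Y_t-w_t|>z\}.
\end{aligned}
$$

The score is

$$
\Delta(w)=\max_eL_e(w)+\frac2\rho\Big(K(w)+\max_eQ_e(w)+\max_eQ'_e(w)\Big).
$$

Fix $u,v\in\mathcal F|_X$ and an expert that never outputs their pattern. As in (5), the number of disagreements at times with $e_t\in\{01,10\}$ is at most $L_e(u)+L_e(v)$. At times with $e_t=11$, the equality $u_t=1$ forces $v_t=0$. Therefore

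$$
\frac\rho2\,\#\{t:e_t=11,\ u_t=1\}\le Q_e(u)+\#\{t:e_t=11,\ |Y_t-v_t|>z\}.
$$

The same inequality holds with $u$ and $v$ exchanged. Replacing $(u,v,Y)$ by $(1-u,1-v,1-Y)$ gives the corresponding two inequalities for $e_t=00$. Adding these bounds proves (3).

At the truth, $\mathbb EK(m)=2T\bar\Phi(z)\le1$ and $\mathbb E\max_eL_e(m)\le\sqrt{2T\log(2N)}$. Conditionally on the past, each nonzero summand of $Q_e(m)$ or $Q'_e(m)$ has the form $\rho/2-B$ with $B\sim\mathrm{Ber}(\rho)$. Moreover,

$$
\mathbb Ee^{\rho/2-B}\le\exp\big(\rho/2-(1-e^{-1})\rho\big)\le1 .
$$

By (2), each of the two corresponding maxima has expectation at most $\log N$.

Finally, $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$, so $1/\rho\lesssim zTe^{-z}$. Also $\sqrt T\lesssim Te^{-z}$. Substituting in (4) gives the result.

### A.4 The Lower Bound When $d_2=\infty$

Use Lemma 4 with $a_0=0$, $a_1=1$ and $p=T^{-1/2}$. Expectations below refer to that experiment. Let $\Sigma=\sum_tB_t$, and let $L$ be the density of $Y$ with respect to $N(0,I_T)$. Then

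$$
\mathbb E\Sigma=\sqrt T,\qquad \mathbb EL=\big(1+p^2(e-1)\big)^T<6 .
$$

The $Y_t$ are iid, so $\mathbb E(\sum_tY_t)^2\le9T/4$. Since $\Sigma=\sum_tY_t-\sum_t\xi_t$, we get $(\mathbb E\Sigma^2)^{1/2}\le\frac52\sqrt T$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E[\Sigma\mathbf 1\{L>150\}]\le\sqrt T/2$. Hence

$$
\mathbb E\big[\Sigma\min(1,L^{-1})\big]\ge\sqrt T/300. \tag{6}
$$

Take the points and functions of Lemma 1, and let the policy query $X_t=x_{\lceil nW_t\rceil}$. The first environment has target $f_{\lceil n\theta\rceil}$ and the second has target $f_0$.

Couple the first environment with the experiment of Lemma 4 using the same $\theta$ and $\xi$. Their means and responses agree on the event $G_n=\{\min_t|W_t-\theta|>1/n\}$ of that experiment, and $\mathbb P(G_n)\to1$.

Let $\Lambda$ be the law of $(X,Y,B,0)$ weighted by $\mathbf 1_{G_n}\min(1,L^{-1})$. It satisfies both marginal conditions of Lemma 3. Letting $n\to\infty$ and using (6) gives $\mathfrak M_T^{\rm pol}\gtrsim\sqrt T$.

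### A.5 The Lower Bounds When $d_3$ or $d_4$ Is Infinite

Fix a shattered $S$-tree of depth $T$. Suppose $(u_t,v_t,Y_t)$ are iid, $(u_t,v_t)\in S$, and $Y_t\mid u_t\sim N(u_t,1)$. Let $X_t$ be the node reached by the first $t-1$ patterns.

With $\mathcal H_t=\sigma(u_{1:T},v_{\le t},Y_{\le t})$, this is an environment with mean $u$. If the tree is separated, it has the fixed target $f_u$. Exchanging the roles of $u$ and $v$ gives environments with mean $v$.

*Four patterns.* Let $u_t$ be a fair bit and $Y_t=u_t+\xi_t$. Let $v_t$ be a fresh draw from the posterior of $u_t$ given $Y_t$. The law is symmetric in $(u_t,v_t)$, so it defines both environments. Since $v_t$ is a randomized guess of $u_t$ from $Y_t$, we have $\mathbb P(u_t\ne v_t)\ge\bar\Phi(1/2)$. Lemma 3 gives risk at least $T\bar\Phi(1/2)/4$.

*Three patterns.* By complementing labels and responses, we may assume $S=\{00,01,10\}$. Define $p$ by $p/(1-p)=e^{1/2-z}$. Let $u\sim\mathrm{Ber}(p)$, $Y=u+\xi$ and $r(y)=\mathbb P(u=1\mid Y=y)$. Then $r(y)\le1/2$ exactly when $y\le z$.

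If $u=0$ and $Y\le z$, set $v=1$ with probability $r(Y)/(1-r(Y))$. In all other cases set $v=0$. Call this law $\lambda_1$, and obtain $\lambda_2$ by exchanging $u$ and $v$. These define the two environments.

Given $Y=y\le z$, the patterns $10$ and $01$ both have probability $r(y)$. Thus $\lambda_1$ and $\lambda_2$ have a common restriction $\lambda$ to $\{Y\le z\}$. The mass outside this event is

$$
(1-p)\bar\Phi(z)+p\bar\Phi(z-1)\le\tfrac12e^{-z^2/2}+\tfrac12e^{1/2-z}e^{-(z-1)^2/2}=1/T .
$$

Since $z>1$, we also have $\lambda(u\ne v)=2p\,\mathbb P(\xi\le z-1)\ge p$. Lemma 3, with $\Lambda$ induced by $\lambda^{\otimes T}$, gives risk at least

$$
\tfrac14Tp\,(1-1/T)^{T-1}\gtrsim Te^{-z}. \qquad ∎
$$

## Appendix B. Proofs of Proposition 1 and Theorem 2

We will use the bound

$$
d_S(V\cup V')+1\le(d_S(V)+1)+(d_S(V')+1). \tag{7}
$$

Indeed, by (1), in any tree we can descend $d_S(V)+1$ edges so that no pair in $V$ remains consistent. We can then do the same for $V'$.

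### B.1 Proof of Proposition 1

(a) Descend a shattered three-pattern tree as follows. At each node, consider the nearest earlier node weakly to its left and the nearest one weakly to its right, when these exist. Choose a pattern different from those chosen at these nodes.

A witness for this path has constant pattern on each of at most $4k+1$ intervals partitioning the domain. If a node shared such an interval with an earlier node, the nearest earlier node on that side would have the same pattern. This is excluded, so the depth is at most $4k+1$. On $\mathbb R$, bisection gives $d_2=\infty$.

(b) For $u\in\{0,1\}^n$, put

$$
w(u_{<t})=\sum_{i<t}u_i2^{-i}+2^{-t},\qquad\theta(u)=\sum_{i\le n}u_i2^{-i}+2^{-n-1}.
$$

These numbers are distinct, and $\mathbf 1\{w(u_{<t})\le\theta(u)\}=u_t$. Use the nodes $(w(u_{<t}),w(v_{<t}))$, with witnesses $\mathbf 1\{x_1\le\theta(u)\}$ and $\mathbf 1\{x_2\le\theta(v)\}$.

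(c) Let $\mathcal X$ consist of pairs $(\alpha,\beta)$ of finite binary strings with equal length and disjoint supports. For $u\in\{0,1\}^{\mathbb N}$, let $f_u(\alpha,\beta)$ indicate that $\alpha1$ is a prefix of $u$. Let $g_u(\alpha,\beta)$ indicate that $\beta1$ is a prefix of $u$. Let $\mathcal F$ contain both families. The nodes $(u_{<t},v_{<t})$ form the required separated trees.

By (7), it suffices to show that each of the four products of these families has four-pattern dimension at most one.

If $(f_u,g_v)$ has pattern $11$ at $(\alpha,\beta)$, then $|\alpha|+1$ is the first position at which $u$ and $v$ are both one. Each such pair thus has pattern $11$ at no more than one point, which rules out depth two.

For pairs $(f_u,f_v)$, follow the edge $10$ from a root $(\alpha,\beta)$ to a node $(\alpha',\beta')$. If $11$ is possible there, then $\alpha'1$ is a proper prefix of $\alpha1$, so $00$ is impossible there. The other two products are symmetric. ∎

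### B.2 Proof of Theorem 2

The existence of a shattered or separated tree of a given depth is a first-order statement. We may therefore work in a sufficiently saturated elementary extension $R$. We use the following standard facts [vdD98, Pil88].

- A definable set has a finite cell decomposition over the same parameters, compatible with any given definable subset. A cell of dimension $p$ is definably connected and is in definable bijection with $(0,1)^p$.
- In a definable family of subsets of $R$, the number of components is uniformly bounded. Dimension is definable in families.
- A definable equivalence relation has a definable set of representatives.
- Definable closure, written $\operatorname{dcl}$, is a pregeometry. The dimension of a $C$-definable set is the largest rank $\dim(x/C)$ of its elements. An element attaining this rank is *generic* over $C$.

Below, "almost everywhere" means outside a definable set of smaller dimension.

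*Step 1: a minimal rectangle.* Fix a three-pattern set $S$ with infinite dimension. Call a definable set $V$ of pairs of parameters *large* if $d_S(V)=\infty$. By (1) and saturation, every large $V$ has a point $x$ for which all the sets $V_{x,s}$, $s\in S$, are large.

Choose a large rectangle $A\times B$ minimizing $\dim A+\dim B$. By (7) and cell decomposition, we may take $A$ and $B$ to be cells. They have positive dimension, because $S$ uses both values in each coordinate. Reparametrize them as disjoint copies of open cubes, and write $f_a$ for the hypothesis with parameter $a\in A\sqcup B$.

For every $n$, we can build an $S$-tree of depth $n$ in which the witnesses of each path form a large subrectangle of $A\times B$. By minimality, both factors of every such subrectangle have full dimension.

Declare $x\sim x'$ if $f_a(x)=f_a(x')$ almost everywhere on each cube, and let $\mathcal X'$ be a definable set of representatives. Replacing nodes by their representatives changes the factors above only by lower-dimensional sets. Hence $A\times B$ shatters $S$-trees of every depth on $\mathcal X'$.

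If $\dim\mathcal X'\le1$, then $\mathcal X'$ is in definable bijection with a subset of $R$. On that subset, every $f_a$ is the indicator of a union of boundedly many intervals. This contradicts Proposition 1(a). Thus $\dim\mathcal X'\ge2$.

*Step 2: a boundary that moves with $x$.* Let $C$ contain the parameters used so far. Given an axis-parallel line $\ell$ in either cube, a *jump* of $x$ on $\ell$ is a position at which $\tau\mapsto f_{\ell(\tau)}(x)$ has different one-sided limits. There are finitely many jumps, so each lies in $\operatorname{dcl}(C\ell x)$. Here we identify a line with its fixed coordinates.

We claim that if $C'\supseteq C$ is finite, $x\in\mathcal X'$ and $\dim(x/C')\ge1$, then some line $\ell$ generic over $C'x$ has a jump outside $\operatorname{dcl}(C'\ell)$.

Suppose not. By compactness, finitely many $C'$-definable functions of $\ell$ list all jumps of $x$ on almost every line in each direction. Their graphs form a lower-dimensional $C'$-definable subset of each cube. Take a cell decomposition compatible with this subset.

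Within an open cell, $a\mapsto f_a(x)$ has no jump along almost every axis-parallel line. It is therefore almost everywhere constant on each box in the cell: join two independent generic points of the box by changing one coordinate at a time. By connectedness, it is almost everywhere constant on the cell.

The representatives that are almost everywhere constant on every open cell form a finite $C'$-definable set. This set contains $x$, contradicting $\dim(x/C')\ge1$. The claim follows.

*Step 3: two independent boundaries.* Take $x\in\mathcal X'$ generic over $C$. The claim gives a line $\ell_1$ and a jump $\tau_1$. Since $\ell_1$ is independent of $x$ and $\tau_1$ is a single element, $\dim(x/C\ell_1\tau_1)\ge1$. Apply the claim again with $C'=C\ell_1\tau_1$ to obtain $\ell_2$ and $\tau_2$. By genericity of $\ell_2$,

$$
\dim(\tau_1,\tau_2/C\ell_1\ell_2)=2 .
$$

Consider the set of $(\sigma_1,\sigma_2)$ for which some point has a jump at $\sigma_i$ on $\ell_i$, for both $i$, with the same orientations as those of $x$. This set is $C\ell_1\ell_2$-definable and contains $(\tau_1,\tau_2)$, so it has interior.

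On it, definably choose such a point $x(\sigma)$. Also choose a radius $\epsilon(\sigma)>0$ within which both functions are constant on each side of their jumps. The definable function $\epsilon$ is continuous on some open set. Hence there is a box $I_1\times I_2$ whose sides are shorter than $\epsilon(\sigma)$ throughout the box.

After reversing either axis if needed, we have

$$
f_{\ell_i(\theta)}(x(\sigma))=\mathbf 1\{\sigma_i\le\theta\}\qquad\text{for }\sigma\in I_1\times I_2,\ \ \theta\in I_i\setminus\{\sigma_i\}.
$$

The construction of Proposition 1(b) now gives separated four-pattern trees of every depth. The stated rates follow from Theorem 1. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Upper Bound

Fix an integer $k\le T$ and write $[w]=\lfloor kw\rfloor/k$. For nondecreasing $f,g$, the map $x\mapsto([f(x)],[g(x)])$ takes at most $2k+1$ values, each on an interval.

An expert is specified by at most $2k+1$ marked times and a pair of grid values for each. There are $N\le(1+T(k+1)^2)^{2k+1}$ experts. At time $t$, an expert considers the marked covariates up to and including that time. It lists the pairs attached to the nearest one weakly to the left of $X_t$ and the nearest one weakly to the right. Missing entries are filled in arbitrarily from the grid.

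Given $u,v\in\mathcal F|_X$, mark the first occurrence of each rounded pair, with its correct value. The resulting expert lists $([u_t],[v_t])$ at every time.

For a list $(a,b),(a',b')$, we now define tests $\phi,\psi$ such that, whenever $([u],[v])$ is listed,

$$
\phi(u,y)+\psi(v,y)\ge\tfrac12(u-v)^2-2/k^2\qquad\text{for all }y\in\mathbb R. \tag{8}
$$

*Case $a\ne a'$ and $b\ne b'$.* Each rounded value identifies the listed pair. Let $h(u)$ be $a-b$ if $[u]=a$, and $a'-b'$ otherwise. Let $h'(v)$ be $a-b$ if $[v]=b$, and $a'-b'$ otherwise. Set

$$\phi=-h(u)(y-u),\qquad \psi=h'(v)(y-v).$$

For a listed pair, the sum is $([u]-[v])(u-v)\ge(u-v)^2-|u-v|/k$, which gives (8).

*Case $a=a'$.* Put $\chi_a(w,y)=(y-a)^2-1-(w-a)^2$, and set $\phi=\chi_a(u,y)$ and $\psi=-\chi_a(v,y)$. The sum is

$$
(v-a)^2-(u-a)^2\ge\tfrac12(u-v)^2-2(u-a)^2 .
$$

Since $|u-a|\le1/k$, this gives (8).

*Case $a\ne a'$ and $b=b'$.* Set $\phi=-\chi_b(u,y)$ and $\psi=\chi_b(v,y)$, and argue as in the previous case.

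Let $\Gamma(w)$ be the maximum, over experts, of $\sum_t\phi_t(w_t,Y_t)$ and $\sum_t\psi_t(w_t,Y_t)$. By (8), the score $\Delta=2\Gamma+2T/k^2$ satisfies (3).

At the truth, each summand equals $\alpha\xi_t+\beta(\xi_t^2-1)$ with predictable $|\alpha|\le2$ and $|\beta|\le1$. For $0<\lambda\le1/4$,

$$
\mathbb Ee^{\lambda(\alpha\xi+\beta(\xi^2-1))}=\frac{e^{-\lambda\beta}}{\sqrt{1-2\lambda\beta}}\exp\Big(\frac{\lambda^2\alpha^2}{2(1-2\lambda\beta)}\Big)\le e^{6\lambda^2}.
$$

By (2) and (4), the risk is $O\big(\sqrt{kT\log T}+k\log T+T/k^2\big)$. Take $k=\lceil(T/\log T)^{1/5}\rceil$.

### C.2 The Lower Bound

Let $k=\lceil T^{1/5}\rceil$, $n=\lfloor T/k\rfloor$ and $a=1/(2k)$. The policy spends $n$ rounds in each interval $I_j=((j-1)/k,j/k]$. It spends any remaining rounds at $0$, where all our targets vanish.

Let $c_j=(2j-1)a$, and draw the target independently on each $I_j$. With probability $1/2$ it equals $c_j$. Otherwise it jumps from $c_j-a$ to $c_j+a$ at a uniformly random point. Every such target is nondecreasing with values in $[0,1]$.

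Within $I_j$, use the rescaled policy of Lemma 4 with $p=1/2$, $a_1=c_j-a$ and $a_0=c_j+a$. Under the two alternatives, the centered responses are iid with laws $N(0,1)$ and $\frac12N(-a,1)+\frac12N(a,1)$. The $\chi^2$-divergence of the second $n$-fold product from the first is

$$
\cosh(a^2)^n-1\le e^{na^4/2}-1<1 .
$$

Their total variation distance is therefore at most $1/2$.

The design is a function of the responses, and on any design the two mean vectors have squared distance exactly $na^2$. Apply Lemma 3 to the common part of the two data laws. The other blocks are independent and serve only as randomization. Each block contributes Bayes risk at least $na^2/8$, for a total of $kna^2/8\gtrsim T^{3/5}$. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 4

### D.1 Proof of Proposition 2

For a binary class, use Lemma 1 with $n=2^T-1$ and target $f_0$. Bisect the indices, moving right if $Y_t>1/2$ and left otherwise. Some $f_j$ then takes the values $\mathbf 1\{Y_t>1/2\}$ at the queried points. Almost surely, this is the unique closest binary vector to $Y$. Least squares therefore has expected error $T\bar\Phi(1/2)>T/10$.

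For the isotonic class, take the constant target $1/2$. Bisect $[0,1]$, moving left if $Y_t>1/2$ and right otherwise. The vector with entries $\mathbf 1\{Y_t>1/2\}$ is feasible, so

$$
\mathbb E\|Y-\widehat m\|^2\le T\,\mathbb E(|\xi|-1/2)^2<0.46\,T .
$$

The triangle inequality gives $\mathbb E\|\widehat m-m\|^2\ge(1-\sqrt{0.46})^2T>T/10$. ∎

### D.2 Proof of Theorem 4

In both constructions, the policy draws iid uniform signs $s_t$. We specify two priors under which the data $(s,Y)$ have the same law. We then apply Lemma 3, drawing the mean vectors $u$ and $v$ independently from their respective posteriors given the data.

*Halfspaces.* The two targets are $\mathbf 1\{x_1\le\theta\}$ and $\mathbf 1\{x_2\le\theta x_3\}$, with $\theta$ uniform on $[0,1]$. Let $W_t$ and $W'_t$ be the current posterior medians of $\theta$ in the two models. The policy queries

$$X_t=(W_t,\ s_tW'_t,\ s_t).$$

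In either model, $Y_t$ given $(s_{\le t},Y_{<t})$ has law $\frac12N(0,1)+\frac12N(1,1)$. Hence the data laws agree.

In the first model, the signs are independent of $(u,Y)$. Under our coupling, $u$ and $v$ are therefore independent given $Y$ alone.

In the second model, the fresh sign $s_t$ makes $v_t$ a fair bit independent of $\theta$ and the past. The pairs $(v_t,Y_t)$ are thus iid, and every randomized guess of $v_t$ from $Y$ errs with probability at least $\bar\Phi(1/2)$. In particular, $\mathbb P(u_t\ne v_t)\ge\bar\Phi(1/2)$. The risk is at least $T\bar\Phi(1/2)/4\ge T/14$.

*Linear functions.* The two coefficient vectors are $(a,0,0)$ and $(0,b,1)$, with $a,b\sim N(0,1)$. Let $\widehat a_t$ and $\widehat b_t$ be the respective posterior means before round $t$, and put $c_t=2^{(t-1)/2}$. The policy queries

$$
X_t=\big(c_t,\ s_tc_t,\ c_t\widehat a_t-s_tc_t\widehat b_t\big).
$$

By induction, both posterior variances before round $t$ equal $c_t^{-2}$. The two means are $u_t=c_t\widehat a_t+U_t$ and $v_t=c_t\widehat a_t+V_t$, where

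$$
U_t=c_t(a-\widehat a_t),\qquad V_t=s_tc_t(b-\widehat b_t).
$$

Each of these is standard Gaussian given $(s_{\le t},Y_{<t})$ in its own model. In both models, the innovations $Z_t=Y_t-c_t\widehat a_t$ are therefore iid $N(0,2)$ and independent of the signs. Hence the data laws agree.

The posterior updates are $\widehat a_{t+1}-\widehat a_t=Z_t/(2c_t)$ and $\widehat b_{t+1}-\widehat b_t=s_tZ_t/(2c_t)$. Consequently,

$$
\mathbb E[U_t\mid s,Y]=\sum_{j=t}^T\frac{c_t}{2c_j}Z_j,\qquad
\mathbb E[V_t\mid s,Y]=\sum_{j=t}^T\frac{c_t}{2c_j}s_ts_jZ_j .
$$

By conditional independence, $\mathbb E[U_tV_t]$ is the expected product of these two sums. Only the term with both indices equal to $t$ survives, and it contributes $1/2$. Thus $\mathbb E(u_t-v_t)^2=1$ for every $t$, and Lemma 3 gives risk at least $T/4$. ∎
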